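# Information Decomposition Diagrams beyond Idempotence: the Monoids That Satisfy Hu's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu's theorem represents entropy, mutual information and interaction information as measures of regions in a Venn diagram. Lang, Baudot, Quax and Forré proved it for all functions that satisfy the chain rule on a finitely generated, commutative, idempotent monoid. Idempotence excludes noisy observations, which reveal more when they are repeated. We allow disks to have complex-valued membership functions and determine exactly which monoids then satisfy Hu's theorem. All chain-rule functions with values in abelian groups have a finitely additive representation if and only if the monoid is commutative and separative. All those with values in Banach spaces have a countably additive representation of finite variation if and only if, in addition, the monoid is countable and its finite subsets have finite convex hulls. This includes all finitely generated, commutative, separative monoids. The construction is explicit and recovers the idempotent theorem. For the uncountable monoid of all channels on a finite state space, we find a single diagram with bounded membership functions, on which Shannon information has an explicit density made of Gamma functions. It bounds the interaction information of noisy observations by their Bhattacharyya coefficients, with the optimal exponential rate.

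## 1 Introduction

An information diagram draws each random variable as a disk, so that joint information, interaction information and conditioning appear as union, intersection and difference. Its justification is Hu's theorem [10, 19], which provides a signed measure that assigns to each region the corresponding information term.

Lang, Baudot, Quax and Forré [11, Theorem 3.2] showed that this fact is algebraic. Using the language of information cohomology [2], they consider a finitely generated, commutative, idempotent monoid $M$ acting on an abelian group $G$. They obtain a diagram for every function $F_1\colon M\to G$ with $F_1(XY)=F_1(X)+X.F_1(Y)$. These diagrams were later used to characterize abstract Markov random fields [12]. For Shannon entropy, Down and Mediano [7] constructed one diagram for all random variables on a finite sample space. Li [14] extended it to general probability spaces, with a finitely additive measure. In all these works the disks are sets, and $A\cup A=A$ forces $F_1(XX)=F_1(X)$.

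We ask how far the assumptions on $M$ can be weakened. The motivating case is a noisy measurement $X$, where $XX$ means measuring twice. The chain rule still holds, but the second reading usually adds information. One can give each repetition its own disk, but the resulting diagrams need not have a countably additive limit (Example 4.5).

Our approach keeps Hu's formula and enlarges the notion of a disk. We replace indicator functions by complex-valued functions, with the usual formulas for union, intersection and difference. Idempotence can then be weakened to *separativity*:
$$X^2=XY=Y^2\quad\Longrightarrow\quad X=Y .$$
For a finitely additive statement, finite generation can be dropped altogether. For a countably additive statement with values in Banach spaces, it can be replaced by countability and a finiteness condition on convex hulls. We prove that all remaining assumptions are necessary.

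Several of our tools are classical. The role of separativity for characters is due to Hewitt and Zuckerman [9], and signed solutions of arbitrary moment problems go back to Pólya and Boas [4]. For finitely generated monoids and scalar values, the bare existence of a measure is a problem of the kind treated by Schmüdgen [16]. Our contributions are the classification among all monoids, the explicit vector-valued measure with control of its support, and the diagram for all channels on a finite state space. Section 6.2 gives further comparisons.

Section 2 introduces disks, hulls and atoms. Section 3 contains the main result, Theorem 3.3, and its optimality, Theorem 3.5. Section 4 treats noisy observations. Section 5 covers Tsallis entropy, Kullback-Leibler divergence and differential entropy in noisy settings. A discussion follows in Section 6, and the longer proofs are in the appendices.

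### Preliminaries and Notation

Monoids are multiplicative with neutral element $\mathbf 1$. We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. An additive action satisfies $\mathbf 1.g=g$, $X.(Y.g)=(XY).g$ and $X.(g+h)=X.g+X.h$. An action on a Banach space is *contractive* if $\|X.g\|\le\|g\|$. Banach spaces are complex; real ones can be complexified. The variation of a measure $\mu$ is $|\mu|$. For a nonnegative vector $p$, we write $|p|$ for the sum of its entries.

We use Farkas' lemma in the following form [17, Chapter 7]. Take finitely many vectors $v_j$ in a rational vector space and numbers $c_j\in\mathbb Q$. Then either there is a linear form $\ell$ with $\ell(v_j)\le c_j$ for all $j$, or there are rationals $y_j\ge0$ with $\sum y_jv_j=0$ and $\sum y_jc_j<0$.

## 2 Preliminaries on Characters of Monoids

### 2.1 Disks and Regions

For complex-valued functions $f,g$ on a common set, define
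$$f\cap g:=fg,\qquad f\cup g:=f+g-fg,\qquad f\setminus g:=f(1-g).$$
On indicator functions these are the usual set operations.

**Definition 2.1 (Disks).** A *character* of a monoid $M$ is a map $\rho\colon M\to\mathbb C$ with $\rho(\mathbf 1)=1$ and $\rho(XY)=\rho(X)\rho(Y)$. The set $\widehat M$ of characters carries the $\sigma$-algebra generated by the evaluations. The *disk* of $X\in M$ is the function
$$\widetilde X\colon\widehat M\to\mathbb C,\qquad\widetilde X(\rho):=1-\rho(X).$$
We denote by $\mathcal R(M)$ the additive group generated by all disks.

We have $\widetilde{\mathbf 1}=0$ and $\widetilde{XY}=\widetilde X\cup\widetilde Y$. Hence $\mathcal R(M)$ is closed under products, and so under all three operations.

Working on $\widehat M$ loses no generality. Suppose measurable functions $A_X$ on another space satisfy $A_{\mathbf 1}=0$ and $A_{XY}=A_X\cup A_Y$. Then each point $\sigma$ defines the character $X\mapsto1-A_X(\sigma)$, and measures can be pushed forward to $\widehat M$.

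### 2.2 Separative Monoids and Hulls

For the rest of Section 2, let $M$ be commutative and separative. Examples are all commutative monoids that are idempotent or cancellative, and all submonoids of their products.

For $W\in M$, let $\Phi(W)$ be the submonoid of elements that divide a power of $W$. A product lies in $\Phi(W)$ exactly when both factors do. Let $\Lambda(W)$ be the group of fractions of $\Phi(W)$, written additively, and let $[Y]$ be the image of $Y\in\Phi(W)$. Thus $[A]=[B]$ means that $AU=BU$ for some $U\in\Phi(W)$. For a homomorphism $\ell$ on $\Lambda(W)$, we abbreviate $\ell([Y])$ to $\ell(Y)$.

**Definition 2.2 (Order, Hulls).** Write $Y\preceq W$ if $YW=W^2$. The *(convex) hull* of $S\subseteq M$ is
$$\operatorname{hull}(S):=\{W\in M\mid Y_1\cdots Y_kW=W^{k+1}\text{ for some }k\ge1,\ Y_1,\dots,Y_k\in S\}.$$
We say that $M$ *has finite hulls* if the hull of every finite set is finite.

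In $\mathbb N^n$, the hull consists of the lattice points of the ordinary convex hull. The free commutative monoid on countably many generators has finite hulls, whereas $(\mathbb Q_{\ge0},+)$ does not. Directly from the definition, $S\subseteq\operatorname{hull}(S)$, every $W\succeq Y$ lies in $\operatorname{hull}(\{Y\})$, and for finite $S$,
$$|\rho(W)|\le\max_{Y\in S}|\rho(Y)|\qquad\text{for all }W\in\operatorname{hull}(S),\ \rho\in\widehat M.\tag{1}$$

**Lemma 2.3 (See Proof 1).** *Let $W\in M$.*

1. *For $A,B\in\Phi(W)$, we have $[A]=[B]$ if and only if $AW=BW$.*
2. *We have $Y\preceq W$ if and only if $Y\in\Phi(W)$ and $[Y]=[W]$. The relation $\preceq$ is a partial order.*
3. *If $S$ is finite and $W\notin\operatorname{hull}(S)$, there is a homomorphism $\ell\colon\Lambda(W)\to\mathbb R$ with $\ell(Y)<\ell(W)$ for all $Y\in S\cap\Phi(W)$.*

### 2.3 Atoms

**Definition 2.4 (Atoms).** Fix $W\in M$ and a homomorphism $\ell\colon\Lambda(W)\to\mathbb R$, which we call the *radius*. Each homomorphism $\chi$ from $\Lambda(W)$ to the unit circle gives a character of $M$:
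$$\rho_\chi(Y):=\begin{cases}e^{\ell(Y)}\chi(Y),&Y\in\Phi(W),\\0,&\text{otherwise.}\end{cases}$$
These characters form an *atom*, which depends only on $\Phi(W)$ and $\ell$. The $\chi$ form a compact group. Let $\tau_W$ be the image of its Haar probability measure under $\chi\mapsto\rho_\chi$, and set
$$d\nu_W(\rho):=\rho(W)^{-1}\,d\tau_W(\rho).$$

**Lemma 2.5 (See Proof 2).** *For every choice of radius,*
$$\int\rho(Y)\,d\nu_W=\begin{cases}1,&Y\preceq W,\\0,&\text{otherwise,}\end{cases}\qquad\int|\rho(Y)|\,d|\nu_W|=\begin{cases}e^{\ell(Y)-\ell(W)},&Y\in\Phi(W),\\0,&\text{otherwise.}\end{cases}\tag{2}$$
*The disks $\widetilde X$ with $X\ne\mathbf 1$ form a basis of the abelian group $\mathcal R(M)$.*

**Summary 2.6.** If $M$ is idempotent, disks are indicator functions, $\preceq$ is the usual order, atoms are points, and each $\nu_W$ is a point mass. In general, an atom is a copy of a compact abelian group. Its radius affects the size of $\nu_W$, but not the integral of any region.

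## 3 Hu's Theorem without Idempotence

We state the main result in Section 3.1, illustrate its construction in Section 3.2, and show that it is optimal in Section 3.3. The proofs are in Appendix B.

### 3.1 A Formulation of the Theorem

Let a monoid $M$ act additively on an abelian group $G$. A *chain-rule function* is a map $F_1\colon M\to G$ with
$$F_1(XY)=F_1(X)+X.F_1(Y).\tag{3}$$
This implies $F_1(\mathbf 1)=0$. The higher interaction terms are
$$F_q(Y_1;\dots;Y_q):=F_{q-1}(Y_1;\dots;Y_{q-1})-Y_q.F_{q-1}(Y_1;\dots;Y_{q-1}).\tag{4}$$

**Definition 3.1 (Hu Integral, Hu Measure).** A *Hu integral* for $F_1$ is a group homomorphism $\mu\colon\mathcal R(M)\to G$ with $\mu(\widetilde X)=F_1(X)$ for all $X$. If $G$ is a Banach space, a *Hu measure* is a countably additive $G$-valued measure $\mu$ on $\widehat M$ of finite variation, such that all disks are $|\mu|$-integrable and $f\mapsto\int f\,d\mu$ is a Hu integral.

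**Lemma 3.2.** *A Hu integral for a chain-rule function satisfies Hu's formula: for all $q\ge1$ and $Z,Y_1,\dots,Y_q\in M$,*
$$Z.F_q(Y_1;\dots;Y_q)=\mu\Bigg(\bigcap_{k=1}^q\widetilde Y_k\setminus\widetilde Z\Bigg).\tag{5}$$

*Proof.* For $f\in\mathcal R(M)$, we have
$$\widetilde Y\setminus\widetilde Z=\widetilde{ZY}-\widetilde Z,\qquad(f\cap\widetilde Y)\setminus\widetilde Z=(f\setminus\widetilde Z)-(f\setminus\widetilde{ZY}).\tag{6}$$
The first identity and (3) give the case $q=1$. The second identity and (4) give the inductive step. ∎

When generators of $M$ are fixed, $|X|$ denotes the length of a shortest word for $X$.

**Theorem 3.3 (Hu's Theorem without Idempotence; See Proof 3).** *Let $M$ be a commutative, separative monoid that acts additively on an abelian group $G$. In parts 1 to 3, let $F_1$ be a chain-rule function.*

1. *There is a unique Hu integral $\mu$ for $F_1$. It satisfies (5).*

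2. *If $M$ has finite hulls, then*
$$\mu(f)=\sum_{W\in M}\Big(\int f\,d\nu_W\Big)\,\eta_W,\qquad\eta_W:=-\sum_{V\succeq W}\mathfrak m(W,V)\,F_1(V),\tag{7}$$
*where $\mathfrak m$ is the Möbius function of $\preceq$. Both sums are finite integer combinations. If moreover $M$ is countable and $G$ is a Banach space, the radii can be chosen so that $\sum_W\eta_W\nu_W$ converges in variation to a Hu measure.*

3. *If $M$ is generated by $X_1,\dots,X_n$, then it is countable and has finite hulls. Suppose also that $G$ is a Banach space and $\|F_1(X)\|\le Ab^{|X|}$ for constants $A$ and $b\ge1$. Then for every $R>b$ there is a Hu measure carried by at most $3^n$ atoms, on which $|\rho(X_i)|\le R$ for all $i$. For a contractive action, every $R>1$ is possible.*

4. *Conversely, if a homomorphism $\mu\colon\mathcal R(M)\to G$ and functions $F_q\colon M^q\to G$ satisfy (5), then (3) and (4) hold.*

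*Sketch of Proof.* Part 1 follows from the independence of the disks, and (7) from (2) by Möbius inversion. The main issue is convergence, since part 2 imposes no bound on $\eta_W$. Given a finite set $S$, almost all $W$ lie outside its hull. For these $W$, Lemma 2.3 supplies a radius that makes $\nu_W$ arbitrarily small when tested against $S$. For part 3, we show that a fixed finite list of radii detects word length up to an additive constant. ∎

The construction uses the values of $F_1$ but not the action. This gives the following extension of [11, Corollary 3.3].

**Corollary 3.4 (Two-Argument Functions; See Proof 4).** *Let $M$ be commutative and separative, and let $K_1\colon M\times M\to G$ satisfy $K_1(XY)=K_1(X)+K_1(Y\mid X)$, where $K_1(X):=K_1(X\mid\mathbf 1)$. Define*
$$K_q(Y_1;\dots;Y_q\mid Z):=K_{q-1}(Y_1;\dots;Y_{q-1}\mid Z)-K_{q-1}(Y_1;\dots;Y_{q-1}\mid ZY_q).$$
*Then parts 1 to 3 of Theorem 3.3, without the sentence on contractive actions, hold with $K_1(X)$ in place of $F_1(X)$ and $K_q(Y_1;\dots;Y_q\mid Z)$ on the left of (5).*

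### 3.2 The Explicit Construction in Two Cases

**Idempotent monoids.** Let $M$ be commutative, idempotent and generated by $X_1,\dots,X_n$. Write $X_I=\prod_{i\in I}X_i$ and $I^c=[n]\setminus I$. For $\emptyset\ne I\subseteq[n]$, the function
$$f_I:=\bigcap_{i\in I}\widetilde X_i\setminus\widetilde{X_{I^c}}$$
is the indicator of the characters with $\{i\mid\rho(X_i)=0\}=I$. Each region in (5) is therefore the sum of the $f_I$ over the cells $p_I$ of the corresponding region of the Venn diagram. Expanding the product gives
$$\mu(f_I)=\sum_{K\subseteq I}(-1)^{|K|+1}F_1(X_KX_{I^c}).$$
This is the mass of $p_I$ in [11]. Thus parts 1 and 4 contain [11, Theorem 3.2], for every abelian group $G$.

**One repeatable observation.** Let $M=\{\mathbf 1,X,X^2,\dots\}\cong\mathbb N$. Then $\widehat M=\mathbb C$, the disk of $X^k$ is $1-z^k$, and $\preceq$ is equality. Under the growth assumption of part 3, we obtain
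$$d\mu=-\sum_{k\ge1}F_1(X^k)\,z^{-k}\,\frac{dz}{2\pi iz}\qquad\text{on }|z|=R.$$
The radius is free in the same way as the contour in Cauchy's formula. In particular, Hu measures need not be unique, although the Hu integral is. The value $R=1$ cannot be allowed in part 3: the function $F_1(X^k)=k$ satisfies (3) for the trivial action, while a finite measure on $|z|\le1$ represents only bounded functions.

### 3.3 Optimality and General Consequences

**Theorem 3.5 (The Monoids That Satisfy Hu's Theorem; See Proof 5).** *Let $M$ be any monoid.*

1. *Every chain-rule function on $M$ has a Hu integral if and only if $M$ is commutative and separative.*
2. *Every chain-rule function with values in a Banach space has a Hu measure if and only if $M$ is commutative, separative, countable and has finite hulls.*
3. *Every such function has a Hu measure under which each disk takes values in $[0,1]$ almost everywhere if and only if $M$ is finite, commutative and idempotent.*

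*All three equivalences remain true if only contractive linear actions on Banach spaces are considered.*

By part 3, membership values in $[0,1]$ give exactly the monoids of [11]. Any larger class requires leaving this interval.

For finitely generated monoids, the question can also be decided for each function separately.

**Corollary 3.6 (See Proof 6).** *Let $M$ be a finitely generated monoid, not necessarily commutative. A chain-rule function with values in a Banach space has a Hu measure if and only if it factors through a commutative, separative quotient of $M$.*

**Remark 3.7.** An extension to conditional meet semilattices [18] is proposed in [11, Section 6.3]. For two-argument functions with a fixed coefficient group, it follows from Corollary 3.4. After reversing the order, such a structure is a poset with a least element in which each pair with an upper bound has a join. Adjoining a new greatest element $\top$ gives a commutative, idempotent monoid. Set $K_1(\top)=0$ and define the missing conditional terms by the chain rule. One finitely additive measure then serves all compatible tuples, even if the poset is infinite.

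## 4 Hu's Theorem for Noisy Observations

The monoid of all channels on a finite state space is uncountable, so Theorem 3.3 does not supply Hu measures for it. We show that Shannon information, and a large class of other functions, nevertheless have one. Here the disks are bounded, and the measure is unique on the diagram that we construct. The proofs are in Appendix C.

### 4.1 The Monoid of Channels

Fix a finite set $\Omega$ with at least two elements, and let $\Delta(\Omega)$ be its probability simplex. A *channel* $X$ assigns to each state $\omega$ a probability density $x\mapsto w_X(x)_\omega$ with respect to a $\sigma$-finite measure $\lambda$ on an output space. The product $XY$ performs both observations independently given the state. That is, $w_{XY}(x,y)=w_X(x)w_Y(y)$, where vectors are multiplied coordinatewise.

Let $G$ be the Banach space of bounded measurable functions on $\Delta(\Omega)$. We extend each $g\in G$ to $[0,\infty)^\Omega$ by $g(p):=|p|\,g(p/|p|)$ and $g(0):=0$. Averaging $g$ over the posterior distributions then takes the form
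$$(X.g)(p):=\int g\big(p\,w_X(x)\big)\,d\lambda(x).$$
This operation is contractive, and Fubini's theorem gives $X.(Y.g)=(XY).g=Y.(X.g)$. Identifying channels that act in the same way, we obtain a commutative monoid $\operatorname{Ch}(\Omega)$. Random variables on $\Omega$ are the deterministic channels, and on them we recover the product and action of [11].

The perfect channel $\operatorname{id}$ sends $g$ to the linear function with the same values at the vertices of $\Delta(\Omega)$. All channels fix linear functions, so $X\cdot\operatorname{id}=\operatorname{id}$. As in [12, Appendix A], every chain-rule function $F_1\colon\operatorname{Ch}(\Omega)\to G$ therefore has the form
$$F_1(X)=g-X.g,\qquad g:=F_1(\operatorname{id}).\tag{8}$$
We call $g$ the *potential*. Taking $X=\operatorname{id}$ shows that it vanishes at the vertices.

For the Shannon entropy $g=H$, we write $I_q$ for $F_q$. Then $I_1(X)(P)$ is the mutual information between a state $\Theta\sim P$ and the output of $X$. For finite outputs, conditional independence gives
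$$I(\Theta;Y_1\mid Z)-I(\Theta;Y_1\mid Y_2,Z)=I(Y_1;Y_2\mid Z).$$
Hence for $q\ge2$, the term $Z.I_q$ is the ordinary conditional interaction information of the outputs.

### 4.2 One Diagram for All Channels

**Definition 4.1 (Hellinger Diagram).** For $S\subseteq\Omega$ with $|S|\ge2$, let
$$\Sigma_S:=\Big\{s\in\mathbb C^S\ \Big|\ \operatorname{Re}s_\omega=1/|S|\text{ for all }\omega\in S,\ \sum_{\omega\in S}s_\omega=1\Big\},$$
and let $\Sigma$ be the disjoint union of these spaces. On $\Sigma_S$, let $ds$ be Lebesgue measure in any $|S|-1$ of the imaginary parts, divided by $(2\pi)^{|S|-1}$. With the convention $0^{s_\omega}=0$, put
$$p^s:=\prod_{\omega\in S}p_\omega^{s_\omega},\qquad\rho_s(X):=\int w_X(x)^s\,d\lambda(x).$$

The number $\rho_s(X)$ is the Hellinger transform of $X$ [13] at a complex exponent. The inequality of arithmetic and geometric means gives $|\rho_s(X)|\le1$. Since $p^s$ is homogeneous of degree one,
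$$X.p^s=\rho_s(X)\,p^s.\tag{9}$$
So $\rho_s$ is a well-defined character of $\operatorname{Ch}(\Omega)$.

**Theorem 4.2 (See Proof 7).** *Let $\Omega$ be finite, and let $F_1\colon\operatorname{Ch}(\Omega)\to G$ be a chain-rule function. Assume that its potential is the Shannon entropy, or the restriction to $\Delta(\Omega)$ of a smooth function on $\mathbb R^\Omega$. Then there is a finite complex measure $m$ on $\Sigma$ such that*
$$\big[Z.F_q(Y_1;\dots;Y_q)\big](P)=\int_\Sigma\rho_s(Z)\prod_{k=1}^q\big(1-\rho_s(Y_k)\big)\,P^s\,dm(s)\tag{10}$$
*for all $q\ge1$, all channels $Z,Y_1,\dots,Y_q$ and all $P\in\Delta(\Omega)$. For each fixed $P$ of full support, $P^s\,dm$ is the only finite complex measure on $\Sigma$ with this property. For Shannon information,*
$$dm(s)=\prod_{\omega\in S}\Gamma(-s_\omega)\,ds\qquad\text{on }\Sigma_S.\tag{11}$$

**Remark 4.3.** If $X$ is deterministic and $s\in\Sigma_S$, then $\rho_s(X)$ is $1$ when $X$ is constant on $S$, and $0$ otherwise. The disk of $X$ is then an ordinary set, namely a union of components $\Sigma_S$. Collapsing each component to a point gives the diagram of Down and Mediano [7]. Noisy observations distinguish points inside these components.

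### 4.3 The Size of Interaction Information

Define the Bhattacharyya coefficient of a channel by
$$\beta(X):=\max_{\omega\ne\omega'}\int\sqrt{w_X(x)_\omega\,w_X(x)_{\omega'}}\;d\lambda(x)\in[0,1].$$
The recursion (4) alone bounds $I_q$ by a multiple of $2^q$. The diagram gives a better rate.

**Corollary 4.4 (See Proof 8).** *There is a constant $c_\Omega$, depending only on the finite set $\Omega$, such that for all $q$ and all channels,*
$$\|Z.I_q(Y_1;\dots;Y_q)\|\le c_\Omega\,\beta(Z)\prod_{k=1}^q\big(1+\beta(Y_k)\big).$$

**Example 4.5.** Let $P$ be uniform on two states, and let $X$ be the binary symmetric channel with error probability $\varepsilon\in(0,\frac12)$. Put $\beta=\beta(X)=2\sqrt{\varepsilon(1-\varepsilon)}$ and $\kappa=\ln\frac{1-\varepsilon}{\varepsilon}$. At $s=(\frac12+it,\frac12-it)$ we have $\rho_s(X)=\beta\cos\kappa t$ and $P^s=\frac12$. Using
$$|\Gamma(-\tfrac12+it)|^2=\frac{\pi}{(\frac14+t^2)\cosh\pi t},$$
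we obtain
$$I_q(X;\dots;X)(P)=\int_{-\infty}^\infty\frac{(1-\beta\cos\kappa t)^q}{(1+4t^2)\cosh\pi t}\,dt.$$
The weight is familiar from the Hilbert space embedding of the Jensen-Shannon divergence [8]. It is positive and integrable, so the associated $L^q$-norms converge to the supremum norm:
$$\lim_{q\to\infty}I_q(X;\dots;X)(P)^{1/q}=1+\beta.$$
The exponential rate in Corollary 4.4 is thus optimal for every $\beta\in(0,1)$.

In particular, $I_q$ is unbounded. If each reading of the bit is drawn as an ordinary set, then $I_q$ is the measure of an intersection of $q$ sets. Real-valued, countably additive measures on a $\sigma$-algebra are bounded, so none represents all the readings together. On $\Sigma$, one positive measure of total mass $\ln2$ does.

## 5 Further Examples

The computations for this section are in Appendix D.

### 5.1 Tsallis Entropy

Let $\Omega$ be finite, let $\alpha\in(0,2)\setminus\{1\}$, and consider channels with finitely many outputs, up to relabeling of outputs. The Tsallis entropy of the output distribution $P_X$ is
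$$T_1(X)(P):=\frac{1-\sum_xP_X(x)^\alpha}{\alpha-1}.$$
It satisfies the chain rule for the action $(X._\alpha g)(P):=\sum_xP_X(x)^\alpha g(P|_{X=x})$, where $P|_{X=x}$ is the posterior. Define $\Sigma^\alpha$ as in Definition 4.1, but with $\operatorname{Re}s_\omega=\alpha/|S|$ and $\sum s_\omega=\alpha$. Put $\rho_s(X):=\sum_xw_X(x)^s$ and $\rho_\omega(X):=\sum_xw_X(x)_\omega^\alpha$. These are characters.

**Proposition 5.1 (See Proof 9).** *With $m$ given on $\Sigma^\alpha$ by (11),*
$$T_1(X)(P)=\sum_{\omega\in\Omega}\big(1-\rho_\omega(X)\big)\frac{P_\omega^\alpha}{\alpha-1}+\frac{\alpha}{\Gamma(2-\alpha)}\int_{\Sigma^\alpha}\big(1-\rho_s(X)\big)P^s\,dm(s).$$
*The same measure gives all higher terms through (5).*

### 5.2 Kullback-Leibler Divergence

For the same channels, fix $P,Q\in\Delta(\Omega)$, with $Q$ of full support. The divergence $D(P_X\|Q_X)$ and its usual conditional version satisfy the two-argument chain rule.

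**Proposition 5.2 (See Proof 10).** *With $m$ as in (11),*
$$D(P_X\|Q_X)=\sum_{|S|\ge2}\int_{\Sigma_S}\big(1-\rho_s(X)\big)\Big(Q^s\sum_{\omega\in S}s_\omega\frac{P_\omega}{Q_\omega}-P^s\Big)\,dm(s).$$
*The same measure gives all higher terms through (5).*

### 5.3 Differential Entropy

It is observed in [11, Section 6.3] that differential entropy $h$ is incompatible with idempotence, since duplicating a variable gives $h(X,X)=-\infty$. The difficulty disappears when a repetition is a new noisy reading.

Let $\Theta$ take values in any measurable space, and let $f_1,\dots,f_n$ be measurable real functions on it with $|f_i|\le c$. For $a\in\mathbb N^n$, let $X^a$ consist of $a_i$ readings of $f_i(\Theta)$ for each $i$, each with independent additive standard normal noise. Conditioning on $\Theta$, and the Gaussian bound for given variance, yield
$$\tfrac{|a|}2\ln(2\pi e)\le h(X^a)\le\tfrac{|a|}2\ln\big(2\pi e(1+c^2)\big).$$
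Thus $h$ takes values in the Banach space of bounded functions of the law of $\Theta$, and it grows linearly. By its chain rule and Corollary 3.4, it has a Hu measure on $|\rho(X_i)|\le R$ for every $R>1$. The lower bound excludes $R=1$.

## 6 Discussion

### 6.1 Major Findings

With complex-valued disks, Theorems 3.3 and 3.5 settle the role of each assumption on the monoid in [11]. Commutativity is necessary. Idempotence can be weakened exactly to separativity. Finite generation is unnecessary for finite additivity, and for countable additivity in Banach spaces its exact replacement is countability together with finite hulls. Theorem 4.2 shows that natural information functions can have countably additive diagrams on still larger monoids.

### 6.2 The Harmonic-Analytic Context of this Work

Hewitt and Zuckerman [9] proved that characters separate the points of a commutative semigroup exactly when it is separative. The first parts of Theorems 3.3 and 3.5 translate their theory to chain-rule functions. The order $\preceq$ is the reverse of Abian's order [1], studied for semigroups in [5].

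Integral representations over $[0,1]$-valued characters are classical under assumptions on the function. Completely alternating functions have Lévy-Khintchine representations [3], and Maserick [15] treats functions of bounded variation. By Example 4.5, even a binary symmetric channel has no representation over such characters.

Schmüdgen [16], extending Boas' theorem, studies when every linear functional on a finitely generated commutative real algebra has a signed representing measure. Theorem 3.5 answers the corresponding vector-valued question for arbitrary monoids. Shrinking a measure by moving it outward is a standard device in such problems. Lemma B.1 below is related to proximity results in integer programming [6], and Lemma C.1 uses the classical Mellin-Barnes method.

### 6.3 Unanswered Questions and Future Directions

**Scalar functions.** Our proof that countability is necessary uses a nonseparable Banach space. We do not know which uncountable monoids have Hu measures for all scalar two-argument functions.

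**Larger state spaces.** Theorem 4.2 needs a finite, classical state space. It would be interesting to find a single diagram for the Holevo information of all classical-quantum channels, or for large families of channels with continuous states.

### 6.4 Conclusion

On a commutative, separative monoid, the chain rule yields an information diagram even when repeating an observation adds information. Venn diagrams are the special case in which every membership value is zero or one.

## Appendix A: Proofs for Section 2

**Proof 1 for Lemma 2.3.** We first show that for all $A,B\in M$ and $r\ge1$,
$$AW^r=BW^r\quad\Longrightarrow\quad AW=BW.\tag{12}$$
Let $r\ge2$, and put $A'=AW^{r-1}$ and $B'=BW^{r-1}$. Since $2r-2\ge r$, the hypothesis gives $A'^2=A'B'=B'^2$. Separativity gives $A'=B'$, and (12) follows by induction.

*Part 1.* Suppose $AU=BU$ with $U\in\Phi(W)$. Since $U$ divides a power of $W$, (12) gives $AW=BW$. For the converse, take $U=W$.

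*Part 2.* The equation $YW=W^2$ forces $Y\in\Phi(W)$, so the equivalence follows from part 1. Reflexivity is clear, and antisymmetry is separativity. If $X\preceq Y\preceq W$, then $XW^2=XYW=Y^2W=W^3$. By (12), $X\preceq W$.

*Part 3.* Apply Farkas' lemma in $\Lambda(W)\otimes\mathbb Q$ to the inequalities $\ell([Y]-[W])\le-1$ for $Y\in S\cap\Phi(W)$. If they have no solution, a nontrivial nonnegative rational combination of the vectors $[Y]-[W]$ vanishes. After multiplication by a suitable positive integer, this relation has integer coefficients and holds in $\Lambda(W)$. It then reads $[Y_1\cdots Y_k]=[W^k]$ with $k\ge1$ and $Y_j\in S$. By part 1, $W\in\operatorname{hull}(S)$, a contradiction. ∎

**Proof 2 for Lemma 2.5.** For $Y\notin\Phi(W)$, both integrands vanish on the atom. For $Y\in\Phi(W)$,
$$\rho_\chi(Y)/\rho_\chi(W)=e^{\ell(Y)-\ell(W)}\,\chi([Y]-[W]).$$
The Haar integral of $\chi(\gamma)$ is $1$ for $\gamma=0$ and $0$ otherwise. Together with Lemma 2.3, this gives (2).

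Suppose a finite sum $\sum_Ya_Y\rho(Y)$ vanishes for all $\rho$, with some $a_Y\ne0$. Choose $W$ minimal with respect to $\preceq$ among the elements with nonzero coefficient. Integration against $\nu_W$ gives $a_W=0$, a contradiction. The functions $\rho\mapsto\rho(Y)$ are therefore linearly independent. Hence so are the disks $\rho(\mathbf 1)-\rho(X)$ with $X\ne\mathbf 1$. ∎

## Appendix B: Proofs for Section 3

**Lemma B.1.** *Let $M$ be commutative, separative and generated by $X_1,\dots,X_n$. There are a constant $C\ge0$ and homomorphisms $\ell_W\colon\Lambda(W)\to\mathbb R$, for $W\in M$, such that*
$$\ell_W(Y)\le|Y|\quad\text{for all }Y\in\Phi(W),\qquad\ell_W(W)\ge|W|-C,$$
*and at most $3^n$ different pairs $(\Phi(W),\ell_W)$ occur.*

*Proof.* Write $X^a=\prod_iX_i^{a_i}$, and let $J=\{i\mid X_i\in\Phi(W)\}$. Every word for an element of $\Phi(W)$ uses only letters from $J$. So $J$ determines $\Phi(W)$ and $\Lambda(W)$.

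For each $J$ that occurs and each $B\subseteq J$, one of the following holds:

- (i) There is a homomorphism $\ell_{J,B}\colon\Lambda(W)\to\mathbb Q$ with $\ell_{J,B}(X_i)\le1$ for $i\in J$, and with equality for $i\in B$.
- (ii) There are $u,v\in\mathbb N^J$, with $u$ supported in $B$, such that $|v|<|u|$ and $[X^u]=[X^v]$.

Indeed, apply Farkas' lemma to the inequalities $\ell(X_i)\le1$ for $i\in J$ and $-\ell(X_i)\le-1$ for $i\in B$. Then clear denominators and torsion as in Proof 1.

Fix one witness for each of the at most $3^n$ pairs $(J,B)$. Let $N\ge0$ bound all entries of the chosen vectors $u$. Let $C\ge0$ bound $N\sum_{i\in J}(1-\ell_{J,B}(X_i))$ for all chosen homomorphisms.

Now write $W=X^a$ with $|a|=|W|$, and put $B=\{i\mid a_i>N\}\subseteq J$. Suppose the witness for $(J,B)$ is of type (ii). Then $a-u$ is nonnegative and has the same support as $a$. Hence $U:=X^{a-u}$ satisfies $\Phi(U)=\Phi(W)$. Lemma 2.3, applied to $U$, gives $W=X^uU=X^vU$. This is a shorter word for $W$, a contradiction.

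The witness is therefore of type (i), and we set $\ell_W:=\ell_{J,B}$. The first inequality is immediate. For the second,
$$\ell_W(W)=|a|-\sum_{i\in J\setminus B}a_i\big(1-\ell_W(X_i)\big)\ge|W|-C.\qquad∎$$

**Proof 3 for Theorem 3.3.**

*Part 1.* By Lemma 2.5 and $F_1(\mathbf 1)=0$, the assignment $\widetilde X\mapsto F_1(X)$ extends uniquely to a homomorphism. Lemma 3.2 gives (5).

*Part 2.* The set $\{W\mid W\succeq Y\}$ lies in $\operatorname{hull}(\{Y\})$ and is therefore finite. Thus $\eta_W$ is well defined, and Möbius inversion gives $\sum_{W\succeq Y}\eta_W=-F_1(Y)$. By (2), $\int\widetilde X\,d\nu_W$ is an integer that vanishes unless $W\succeq\mathbf 1$ or $W\succeq X$. Moreover,
$$\sum_W\Big(\int\widetilde X\,d\nu_W\Big)\eta_W=\sum_{W\succeq\mathbf 1}\eta_W-\sum_{W\succeq X}\eta_W=F_1(X).\tag{13}$$
This proves (7).

Now let $M$ be countable and $G$ a Banach space. It suffices to choose radii such that
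$$\sum_W\|\eta_W\|\int|\rho(Y)|\,d|\nu_W|<\infty\qquad\text{for every }Y\in M.\tag{14}$$
Indeed, the case $Y=\mathbf 1$ gives convergence in variation. The other cases give integrability of the disks and allow termwise integration, so (13) applies.

Choose finite sets $S_1\subseteq S_2\subseteq\cdots$ with union $M$, and numbers $\varepsilon_W>0$ with finite sum. For $W\in\operatorname{hull}(S_1)$, take the radius $0$. For any other $W$, let $j$ be the largest index with $W\notin\operatorname{hull}(S_j)$. It exists because the hulls increase and exhaust $M$. A large positive multiple of the homomorphism from Lemma 2.3 gives a radius $\ell$ with
$$\|\eta_W\|\,e^{\ell(Y)-\ell(W)}\le\varepsilon_W\qquad\text{for all }Y\in S_j\cap\Phi(W).$$
Fix $Y$, say $Y\in S_i$. If $W\notin\operatorname{hull}(S_i)$, then its index $j$ is at least $i$. By (2), its term in (14) is at most $\varepsilon_W$. Only finitely many other terms remain, which proves (14).

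*Part 3.* Countability is clear. Take $C$ and $\ell_W$ from Lemma B.1. If $Y_1\cdots Y_kW=W^{k+1}$, then all $Y_j$ lie in $\Phi(W)$, and $k\,\ell_W(W)=\sum_j\ell_W(Y_j)$. For finite $S$, this gives
$$|W|\le C+\max_{Y\in S}|Y|\qquad\text{for all }W\in\operatorname{hull}(S).\tag{15}$$
So hulls are finite.

Next we bound $\eta_W$. If $V,V'\succeq W$ and $\Phi(V)=\Phi(V')$, then $[V]=[W]=[V']$ in $\Lambda(V)$, and Lemma 2.3 gives $V=V'$. Hence at most $2^n$ elements lie above $W$. In particular, $|\mathfrak m(W,V)|$ is bounded in terms of $n$. By (15), each $V\succeq W$ has $|V|\le|W|+C$. Thus $\|\eta_W\|\le A'b^{|W|}$ with $A'$ independent of $W$.

Use the radius $(\ln R)\,\ell_W$ for $W$. At most $3^n$ atoms occur, and $|\rho(X_i)|\le R$ on each of them. The total variation of $\nu_W$ is at most $R^{C-|W|}$. The sum in (14) is therefore at most
$$A'R^{C+|Y|}\sum_W(b/R)^{|W|}\le A'R^{C+|Y|}(1-b/R)^{-n}<\infty.$$
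For a contractive action, (3) gives $\|F_1(X)\|\le|X|\max_i\|F_1(X_i)\|$. Then every $b>1$ is admissible.

*Part 4.* Apply $\mu$ to the two identities in (6), taking $Z=\mathbf 1$ in the second. ∎

**Proof 4 for Corollary 3.4.** Apart from the sentence on contractive actions, Proof 3 constructs $\mu$ with $\mu(\widetilde X)=F_1(X)$ for any function $F_1\colon M\to G$ with $F_1(\mathbf 1)=0$. The chain rule gives $K_1(\mathbf 1)=0$ and $K_1(Y\mid Z)=K_1(ZY)-K_1(Z)$. Hu's formula follows from (6) by induction on $q$. ∎

**Proof 5 for Theorem 3.5.** Sufficiency follows in each part from Theorem 3.3. For part 3, note that characters of idempotent monoids take values in $\{0,1\}$.

For necessity we use a single function. Let $G=\ell^1(M)$, with unit vectors $e_Y$ and the contractive linear action $X.e_Y=e_{XY}$. The function $F_1(X)=e_{\mathbf 1}-e_X$ is injective and satisfies (3).

*Part 1.* If $F_1$ has a Hu integral, then $X\mapsto\widetilde X$ is injective. So $M$ embeds in a power of the multiplicative monoid $\mathbb C$. This monoid is commutative, and it is separative because $x^2=xy=y^2$ implies $(x-y)^2=0$.

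*Part 2.* Let $\mu$ be a Hu measure, with coordinate measures $\mu_X$ for $X\in M$. By part 1, $M$ is commutative and separative. For every finite $K\subseteq M$,
$$\sum_{X\in K}|\mu_X|\le|\mu|.\tag{16}$$
To see this, take one partition of a given measurable set for each $X\in K$, and pass to their common refinement.

For $X\ne\mathbf 1$, the $X$-coordinate of $F_1(X)$ gives $\int\widetilde X\,d\mu_X=-1$. In particular, $\mu_X\ne0$. Since $|\mu|$ is finite, (16) shows that $M$ is countable.

Let $S$ be finite and put $\psi(\rho):=1+\sum_{Y\in S}|\rho(Y)|$. This function is $|\mu|$-integrable. By (1), $|\widetilde X|\le\psi$ for all $X\in\operatorname{hull}(S)$. For each finite $K\subseteq\operatorname{hull}(S)\setminus\{\mathbf 1\}$, we obtain
$$|K|\le\sum_{X\in K}\int\psi\,d|\mu_X|\le\int\psi\,d|\mu|<\infty.$$
Thus $\operatorname{hull}(S)$ is finite.

*Part 3.* If all disks lie in $[0,1]$ almost everywhere, the last estimate holds with $\psi=1$ for every finite $K\subseteq M\setminus\{\mathbf 1\}$. So $M$ is finite, and every value of a character is zero or a root of unity. Hence $\rho(X)\in\{0,1\}$ almost everywhere. This gives $F_1(X^2)=F_1(X)$, and so $X^2=X$. Commutativity follows from part 1. ∎

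**Proof 6 for Corollary 3.6.** If there is a Hu measure, then $F_1$ factors through the image of $M$ in $\mathbb C^{\widehat M}$, which is commutative and separative. Conversely, suppose $F_1$ factors through such a quotient $N$. Then $N$ is finitely generated, and the induced function vanishes at $\mathbf 1$. As noted in Proof 4, Proof 3 gives a measure on $\widehat N$ that represents it. Push this measure forward along $\widehat N\to\widehat M$. ∎

## Appendix C: Proofs for Section 4

For $0<\alpha<2$, let $H_\alpha(P)=(1-\sum_\omega P_\omega^\alpha)/(\alpha-1)$, with $H_1=H$. Let $\Sigma^\alpha$ be as in Section 5.1, with $\Sigma^1=\Sigma$.

**Lemma C.1.** *The measure $m$ given by (11) is finite on $\Sigma^\alpha$ and has finite moments. For all $P\in\Delta(\Omega)$,*
$$\int_{\Sigma^\alpha}P^s\,dm(s)=\frac{\Gamma(2-\alpha)}\alpha\,H_\alpha(P).$$

*Proof.* Write $S=\{1,\dots,k\}$ with $k\ge2$, and put $\sigma=\alpha/k\in(0,1)$. By Stirling's formula, the continuous function $t\mapsto\Gamma(-\sigma-it)$ decays exponentially. This gives the first claim.

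Integration by parts in Euler's integral, followed by Mellin inversion, gives
$$\int_0^\infty(e^{-u}-1)u^{-z-1}\,du=\Gamma(-z)\quad(0<\operatorname{Re}z<1),\qquad e^{-u}-1=\frac1{2\pi}\int_{\mathbb R}\Gamma(-\sigma-it)\,u^{\sigma+it}\,dt.$$
We claim that
$$\int_0^\infty\prod_{\omega\in S}(e^{-uP_\omega}-1)\,\frac{du}{u^{\alpha+1}}=\int_{\Sigma_S^\alpha}P^s\,dm(s).\tag{17}$$
Both sides vanish if $P_\omega=0$ for some $\omega\in S$. Otherwise, insert the inversion formula for the first $k-1$ factors. Fubini's theorem applies because $|e^{-uP_k}-1|\,u^{-\sigma-1}$ is integrable. With $s_k=\alpha-\sum_{j<k}s_j$, the remaining integral in $u$ is
$$\int_0^\infty(e^{-uP_k}-1)u^{-s_k-1}\,du=\Gamma(-s_k)P_k^{s_k}.$$
This proves (17).

Summed over all $S$ with $|S|\ge2$, the products in (17) give
$$\varphi(u):=e^{-u}-1-\sum_{\omega\in\Omega}(e^{-uP_\omega}-1).$$
This function is bounded and is $O(u^2)$ at zero. Integration by parts yields
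$$\int_0^\infty\varphi(u)\,\frac{du}{u^{\alpha+1}}=\frac1\alpha\sum_{\omega:\,P_\omega>0}P_\omega\int_0^\infty\frac{e^{-uP_\omega}-e^{-u}}{u^\alpha}\,du=\frac{\Gamma(2-\alpha)}\alpha\sum_{\omega:\,P_\omega>0}P_\omega\int_{P_\omega}^1v^{\alpha-2}\,dv.$$
In the second step we used $e^{-uP_\omega}-e^{-u}=u\int_{P_\omega}^1e^{-uv}\,dv$. The last sum equals $H_\alpha(P)$, also for $\alpha=1$. ∎

**Proof 7 for Theorem 4.2.**

*Reduction.* It suffices to find a finite complex measure $m$ with
$$g(p)=\int_\Sigma p^s\,dm(s)\qquad\text{for all }p\in[0,\infty)^\Omega.\tag{18}$$
Indeed, (8), (9) and Fubini's theorem then give $F_1(X)(P)=\int(1-\rho_s(X))P^s\,dm$. Lemma 3.2 gives (10).

*Shannon entropy.* Lemma C.1 with $\alpha=1$, together with homogeneity, proves (18) for the measure (11).

*Smooth potentials.* Let $\mathcal H$ be the space of functions on $[0,\infty)^\Omega$ that are homogeneous of degree one and smooth up to the boundary, except at the origin. It contains $g$ and is stable under the operators $D_\omega=p_\omega\partial_\omega$. Its elements have bounded gradients and are therefore Lipschitz. For $h\in\mathcal H$ and $S\subseteq\Omega$, put
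$$h_S(p):=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,h(p\,1_T),$$
where $1_T$ is the indicator vector of $T$. Then $g=\sum_Sg_S$. Since $g$ vanishes at the vertices, $g_S=0$ for $|S|\le1$.

Let $|S|\ge2$. The function $h_S$ depends only on the coordinates in $S$, is Lipschitz, and vanishes when one of these coordinates does. Hence $|h_S(p)|\le c_h\min_{\omega\in S}p_\omega$ for some constant $c_h$. Also $D_\omega(h_S)=(D_\omega h)_S$ on $(0,\infty)^S$ for $\omega\in S$. Every derivative of $u\mapsto g_S(e^u)$ is therefore $O(e^{\min_\omega u_\omega})$.

On the hyperplane $\sum_{\omega\in S}u_\omega=0$, we have $\min_\omega u_\omega\le-\|u\|_\infty/|S|$. So $g_S(e^u)$ is a Schwartz function there. On this hyperplane, $(e^u)^s=e^{i\langle\operatorname{Im}s,u\rangle}$. Fourier inversion thus gives a finite complex measure $m_S$ on $\Sigma_S$ with
$$g_S(p)=\int_{\Sigma_S}p^s\,dm_S(s)$$
whenever $\prod_{\omega\in S}p_\omega=1$. Homogeneity extends this to $(0,\infty)^S$, and both sides vanish on the boundary. Summing over $S$ proves (18).

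*Uniqueness.* Let $\xi$ be the difference of two measures that represent the same function at a fixed $P$. Then $\int(1-\rho_s(X))\,d\xi=0$ for all channels $X$. For $p\in[0,1]^\Omega$, consider the channel that in state $\omega$ outputs an erasure symbol with probability $p_\omega$, and otherwise outputs $\omega$. Its Hellinger transform is $p^s$. Taking $p=0$ gives $\xi(\Sigma)=0$. Hence $\int p^s\,d\xi=0$ for all $p\in[0,1]^\Omega$, and by homogeneity for all $p\ge0$.

Suppose inductively that $\xi$ vanishes on $\Sigma_T$ for all proper subsets $T$ of $S$. Taking $p$ with support $S$ gives $\int_{\Sigma_S}e^{i\langle\operatorname{Im}s,u\rangle}\,d\xi=0$ for all $u\in\mathbb R^S$. A finite measure is determined by its Fourier transform, so $\xi$ vanishes on $\Sigma_S$. ∎

**Proof 8 for Corollary 4.4.** Let $s\in\Sigma_S$. List $S$ as $\omega_1,\dots,\omega_k$ and put $\omega_{k+1}=\omega_1$. Then
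$$|w_X(x)^s|=\prod_{j=1}^k\Big(\sqrt{w_X(x)_{\omega_j}\,w_X(x)_{\omega_{j+1}}}\Big)^{1/k}.$$
Hölder's inequality gives $|\rho_s(X)|\le\beta(X)$. Since $|P^s|\le1$, the claim follows from (10) with $c_\Omega=|m|(\Sigma)$. ∎

## Appendix D: Proofs for Section 5

**Proof 9 for Proposition 5.1.** Extend functions on the simplex homogeneously of degree $\alpha$. The action becomes $(X._\alpha g)(p)=\sum_xg(p\,w_X(x))$. For $g(p)=|p|^\alpha/(\alpha-1)$ we have $T_1(X)=g-X._\alpha g$, which also proves the chain rule. By Lemma C.1,
$$g(p)=\sum_{\omega\in\Omega}\frac{p_\omega^\alpha}{\alpha-1}+\frac\alpha{\Gamma(2-\alpha)}\int_{\Sigma^\alpha}p^s\,dm(s).$$
The channel $X$ multiplies $p_\omega^\alpha$ by $\rho_\omega(X)$ and $p^s$ by $\rho_s(X)$. This gives the formula, and Lemma 3.2 gives the higher terms. ∎

**Proof 10 for Proposition 5.2.** Omit all terms with $w_X(x)_\omega=0$. For $p$ with positive entries, the homogeneous extension of mutual information is
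$$I_1(X)(p)=\sum_{x,\omega}p_\omega\,w_X(x)_\omega\ln\frac{w_X(x)_\omega\,|p|}{|p\,w_X(x)|}.$$
Differentiate at $Q$ in the direction $P$. The contributions from $|p|$ and $|p\,w_X(x)|$ cancel, which leaves
$$\sum_{x,\omega}P_\omega\,w_X(x)_\omega\ln\frac{w_X(x)_\omega}{Q_X(x)}=I_1(X)(P)+D(P_X\|Q_X).$$
We may also differentiate $I_1(X)(p)=\int(1-\rho_s(X))\,p^s\,dm$ under the integral, since $m$ has finite moments. The derivative of $p^s$ is $Q^s\sum_{\omega\in S}s_\omega P_\omega/Q_\omega$. Comparing the two results and subtracting $I_1(X)(P)$ gives the formula. The higher terms follow from (6), as in Proof 4. ∎
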